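# The JKO Step for the Fisher Information on the Torus from a Ground State Viewpoint

Claude

*Autonomous unpublished manuscript*

Carlier, Benamou and Matthes showed that on the flat torus, for any time step and any probability measure as datum, the implicit Euler step for the Wasserstein gradient flow of the Fisher information has a unique solution, which is positive and solves its Euler-Lagrange equation classically. We give a short proof of their theorem by constructing the solution as the square of the ground state of a Schrödinger operator. The proof needs neither a regularized problem nor the differentiability of the Wasserstein distance.

*Keywords:* DLSS equation, Wasserstein distance, Fisher information, Kantorovich duality, ground state.

*2020 Mathematics Subject Classification:* 49Q22, 35J10.

## 1. Introduction

The Derrida-Lebowitz-Speer-Spohn (DLSS) equation

$$\partial_t\rho+\operatorname{div}\Big(\rho\nabla\frac{\Delta\sqrt\rho}{\sqrt\rho}\Big)=0 \tag{1}$$

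models fluctuating interfaces [5] and quantum effects in semi-conductors [1]. Global non-negative weak solutions were constructed in [8, 12], and a contraction semigroup for $\sqrt\rho$ on bounded convex domains was recently obtained in [14]. The construction of Gianazza, Savaré and Toscani [8] treats (1) as a Wasserstein gradient flow. It relies on the JKO scheme [11], one step of which reads

$$\inf_{\rho}\Big\{\frac1{2\tau}W_2^2(\rho,\rho_0)+F(\rho)\Big\},\qquad F(\rho)=\int|\nabla\sqrt\rho|^2. \tag{2}$$

Carlier, Benamou and Matthes [2, Theorem 3.1] studied (2) on the flat torus $\mathbb T^d$, for arbitrary $\tau>0$ and an arbitrary probability measure $\rho_0$. They proved that there is a unique minimizer $\rho$, that it is strictly positive and in $W^{3,p}$ for all finite $p$, and that $\tau\Delta\sqrt\rho/\sqrt\rho$ is a Kantorovich potential between $\rho$ and $\rho_0$.

In this note, we give a simpler proof of the same statement. The idea is to find the potential first and the density afterwards. If the transport cost in (2) is replaced by the lower bound coming from a fixed pair $(\phi,\psi)$ in Kantorovich's dual problem, the minimal value becomes

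$$\lambda\Big(\frac\phi\tau\Big)+\frac1\tau\int\psi\,\mathrm d\rho_0, \tag{3}$$

where $\lambda(V)$ is the lowest eigenvalue of $-\Delta+V$. The only minimizer of this modified problem is the square of the ground state, which is positive and regular by linear theory. We choose the pair that maximizes (3), and deduce from one inequality, (9) below, that the corresponding density is also the only solution of (2).

The proof in [2] is the only earlier one that we know. It establishes uniqueness of Kantorovich potentials for positive densities, in order to differentiate $W_2^2$ there. Since the minimizer is not yet known to be positive, an entropy is added to (2), following [3], and the penalized minimizers are bounded above and below by a truncation argument. Their Euler-Lagrange equation is derived, and the penalization is removed by passing to the limit in the densities, the potentials and the equation. Elliptic regularity and the strong maximum principle are then applied to $\sqrt\rho$. Finally, uniqueness comes from the equality case in the convexity of $F$. Of these steps, we keep only the use of elliptic regularity and of the maximum principle. Optimal plans and the convexity of $F$ play no role.

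The ingredients of our argument are classical. The duality between the Fisher information and the principal eigenvalue goes back to Donsker and Varadhan [6], and has a counterpart in Lieb's density functional theory [13]. Guillin, Léonard, Wu and Yao [10, Section 2] combined it with Kantorovich duality to characterize transport-information inequalities, and the quantity (3) is already present in that characterization. Ground states also appear in mean field optimization regularized by the Fisher information, see [4], where the other term is assumed differentiable, and the recent preprint [15]. The perturbation along a segment that leads to (9) is taken from a standard proof of the existence of saddle points [7, Chapter VI, Section 2], with simplicity of the lowest eigenvalue in place of strict convexity. We carry it out in full, so no minimax theorem is invoked. Our contribution is to show that these ideas give the theorem of [2] directly.

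Section 2 fixes the notation and states the textbook results that we use. The theorem is proved in Section 3. Section 4 is a complement, which recovers the duality result [2, Proposition 4.1] without the Fenchel-Rockafellar theorem.

## 2. Setting and preliminaries

**Spaces.** Let $d\ge1$ and $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$, with $\operatorname{dist}(x,y):=\min_{k\in\mathbb Z^d}|x-y+k|\le\sqrt d/2$. We write $\mathscr P(\mathbb T^d)$ for the Borel probability measures, and identify an absolutely continuous measure with its density. Integrals are over $\mathbb T^d$, with respect to the Lebesgue measure unless another one is indicated.

**Wasserstein metric.** Put $c:=\frac12\operatorname{dist}^2$, so that $\frac12W_2^2(\mu,\nu)$ is the infimum of the integral of $c$ over all couplings of $\mu$ and $\nu$. A pair $(\phi,\psi)\in C(\mathbb T^d)^2$ is *admissible* if $\phi(x)+\psi(y)\le c(x,y)$ for all $x,y$. Kantorovich duality [16, Theorem 1.3] states that, for all $\mu,\nu\in\mathscr P(\mathbb T^d)$,

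$$\frac12W_2^2(\mu,\nu)=\sup\Big\{\int\phi\,\mathrm d\mu+\int\psi\,\mathrm d\nu\ :\ (\phi,\psi)\text{ admissible}\Big\}. \tag{4}$$

The largest function forming an admissible pair with $\phi$ is $\phi^c(y):=\min_x\{c(x,y)-\phi(x)\}$. It is $\sqrt d$-Lipschitz, because each $c(x,\cdot)$ is. We call $\phi$ a *Kantorovich potential* between $\mu$ and $\nu$ if $(\phi,\phi^c)$ attains the supremum in (4).

As usual, this supremum may be restricted to

$$\mathcal A:=\big\{(\phi,\psi)\text{ admissible}\ :\ \phi,\psi\text{ are }\sqrt d\text{-Lipschitz},\ |\phi|\le d,\ |\psi|\le d\big\}.$$

Indeed, replacing first $\psi$ by $\phi^c$ and then $\phi$ by $\psi^c$ makes both functions $\sqrt d$-Lipschitz and decreases neither. Adding opposite constants to them, we arrange $\max\psi=0$. Then $-d\le\psi\le0$ and $0\le\phi=\psi^c\le\max c\le d$. The set $\mathcal A$ is convex, and it is compact in $C(\mathbb T^d)^2$ by the Arzelà-Ascoli theorem.

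**Elliptic equations.** We use two facts about the Laplacian.

* *$L^p$ regularity.* If $1<p<\infty$, $w\in L^1(\mathbb T^d)$ and $\Delta w\in L^p(\mathbb T^d)$ in the sense of distributions, then $w\in W^{2,p}(\mathbb T^d)$. This follows from [9, Theorem 9.9], since $w$ is locally the sum of a Newtonian potential and a harmonic function.
* *Strong maximum principle* [9, Theorem 3.5]. If $w\in C^2(\mathbb T^d)$ is non-negative and $\Delta w\le Cw$ for a constant $C\ge0$, then either $w>0$ everywhere or $w\equiv0$.

**Fisher information and JKO functional.** Let

$$S:=\Big\{v\in H^1(\mathbb T^d)\ :\ v\ge0,\ \int v^2=1\Big\}.$$

The Fisher information is $F(v^2):=\int|\nabla v|^2$ for $v\in S$, and $F:=+\infty$ on the rest of $\mathscr P(\mathbb T^d)$. For $\tau>0$ and $\rho_0\in\mathscr P(\mathbb T^d)$, the precise form of (2) is

$$\inf_{\rho\in\mathscr P(\mathbb T^d)}J(\rho),\qquad J(\rho):=\frac1{2\tau}W_2^2(\rho,\rho_0)+F(\rho). \tag{5}$$

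Thus $J$ is finite exactly at the densities $v^2$ with $v\in S$.

## 3. Existence, uniqueness, positivity and regularity

We now prove the following result, which is [2, Theorem 3.1].

**Theorem 3.1.** *For every $\tau>0$ and $\rho_0\in\mathscr P(\mathbb T^d)$, problem* (5) *has exactly one solution $\rho$. This solution is strictly positive and belongs to $W^{3,p}(\mathbb T^d)$ for all $p\in[1,+\infty)$, and there is a Kantorovich potential $\phi$ between $\rho$ and $\rho_0$ such that*

$$\frac\phi\tau=\frac12\Delta\log\rho+\frac14|\nabla\log\rho|^2=\frac{\Delta\sqrt\rho}{\sqrt\rho}. \tag{6}$$

Since $W^{3,p}\subset C^2$ for $p>d$, equation (6) holds in the classical sense.

### 3.1. Ground states

For a Lipschitz function $V$ on $\mathbb T^d$, set

$$E_V(v):=\int\big(|\nabla v|^2+Vv^2\big),\qquad\lambda(V):=\inf_SE_V.$$

By Rellich's theorem, weakly convergent sequences in $H^1$ converge strongly in $L^2$. Hence $S$ is closed, and $E_V$ is lower semi-continuous, along such sequences. The next lemma is classical and does not involve optimal transport. We include its usual proof.

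**Lemma 3.2.** *Let $V$ be Lipschitz. Then $E_V$ has exactly one minimizer $u$ on $S$, called the ground state, and every minimizing sequence converges to $u$ weakly in $H^1$. Moreover, $u\in W^{3,p}(\mathbb T^d)$ for all finite $p$, $u>0$ everywhere, and*

$$\Delta u=(V-\lambda(V))\,u. \tag{7}$$

**Proof.** A minimizing sequence is bounded in $H^1$, so it has a subsequence converging weakly to a minimizer.

Let $u$ be any minimizer. Since $E_V(|v|)=E_V(v)$, the quadratic form $E_V(v)-\lambda(V)\int v^2$ is non-negative on all of $H^1$. It vanishes at $u$, so its first variation at $u$ is zero. This is the weak form of (7).

If $u\in L^p$ with $2\le p<\infty$, then (7) gives $u\in W^{2,p}$. By the Sobolev embedding, $u\in L^q$ for every finite $q$ with $\frac1q\ge\frac1p-\frac1d$. Starting from $p=2$ and iterating, we get $u\in W^{2,p}$ for all finite $p$. As $V$ is Lipschitz, the right-hand side of (7) is then in $W^{1,p}$, and $L^p$ regularity applied to each $\partial_iu$ gives $u\in W^{3,p}$. In particular $u\in C^2$, and $u>0$ by the strong maximum principle.

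If $\tilde u$ is another minimizer, let $s:=\min(\tilde u/u)$. Then $\tilde u-su$ is a non-negative $C^2$ solution of (7) that vanishes somewhere, hence everywhere. The normalization forces $s=1$. So the minimizer is unique, and therefore the whole minimizing sequence converges to it. □

### 3.2. Proof of Theorem 3.1

For $v\in S$ and $z=(\phi,\psi)\in\mathcal A$, define

$$L(v,z):=E_{\phi/\tau}(v)+\frac1\tau\int\psi\,\mathrm d\rho_0.$$

This function is affine and continuous in $z$, and $L\ge-2d/\tau$. By Kantorovich duality,

$$J(v^2)=\sup_{z\in\mathcal A}L(v,z).$$

**Step 1. Choice of the potential.** The function $z\mapsto\min_SL(\cdot,z)$, which is (3), is an infimum of continuous functions and is thus upper semi-continuous. It attains its maximum $m$ over the compact set $\mathcal A$ at some $\bar z=(\bar\phi,\bar\psi)$. Let $u$ be the ground state for $V=\bar\phi/\tau$. By Lemma 3.2,

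$$J(v^2)\ge L(v,\bar z)>L(u,\bar z)=m\qquad\text{for all }v\in S\setminus\{u\}. \tag{8}$$

**Step 2. Existence and uniqueness.** We show that $J(u^2)=m$. Fix $z\in\mathcal A$. For $t\in(0,1)$, let $u_t$ minimize $L(\cdot,(1-t)\bar z+tz)$ on $S$. Since $\mathcal A$ is convex, the minimal value is at most $m$, that is,

$$(1-t)\,L(u_t,\bar z)+t\,L(u_t,z)\le m. \tag{9}$$

Inserting in (9) the lower bounds $L(u_t,\bar z)\ge m$ and $L(u_t,z)\ge-2d/\tau$, one at a time, we obtain

$$L(u_t,z)\le m\qquad\text{and}\qquad L(u_t,\bar z)\le\frac{m+2dt/\tau}{1-t}.$$

By the second inequality, $(u_{1/n})_{n\ge2}$ is a minimizing sequence for $L(\cdot,\bar z)$. By Lemma 3.2, it converges to $u$ weakly in $H^1$. The first inequality and lower semi-continuity then give $L(u,z)\le m$. Since $z\in\mathcal A$ was arbitrary,

$$J(u^2)=L(u,\bar z)=m. \tag{10}$$

In view of (8), $\rho:=u^2$ is the one and only solution of (5).

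**Step 3. Positivity, regularity and the equation.** By Lemma 3.2 and the product rule, $\rho$ is strictly positive and lies in $W^{3,p}$ for all finite $p$. With $\kappa:=\tau\lambda(\bar\phi/\tau)$ and $\phi:=\bar\phi-\kappa$, equation (7) becomes

$$\frac\phi\tau=\frac{\Delta u}{u}=\Delta\log u+|\nabla\log u|^2.$$

This is (6), because $\log u=\frac12\log\rho$. The first equality in (10) says that $(\bar\phi,\bar\psi)$ is optimal in (4) for $(\mu,\nu)=(\rho,\rho_0)$. The same is then true of $(\phi,\bar\psi+\kappa)$, and of $(\phi,\phi^c)$ since $\phi^c\ge\bar\psi+\kappa$. So $\phi$ is a Kantorovich potential between $\rho$ and $\rho_0$. □

**Remark 3.3.** The functions $\phi$ and $\phi^c$ are $c$-conjugate to each other. Indeed, $(\phi^{cc},\phi^c)$ is admissible and $\phi^{cc}\ge\phi$, so optimality gives $\int(\phi^{cc}-\phi)\rho=0$. Since $\rho>0$ and both functions are continuous, $\phi^{cc}=\phi$.

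**Remark 3.4.** The proof used only that $c$ is symmetric and Lipschitz. After adjusting the constants in $\mathcal A$, it gives Theorem 3.1 with $\frac12W_2^2$ replaced by the optimal transport cost of any such $c$ on $\mathbb T^d\times\mathbb T^d$. This includes $c=\operatorname{dist}$. For that cost, the uniqueness of potentials used in [2] fails even for positive densities: if $\mu=\nu$, every 1-Lipschitz function is a Kantorovich potential.

## 4. Duality

In [2], problem (5) is paired with the maximization of

$$G(\alpha,\beta):=\frac1\tau\int\Big(\frac\tau2(\operatorname{div}\beta-\alpha)\Big)^c\,\mathrm d\rho_0$$

over all $(\alpha,\beta)\in C(\mathbb T^d)\times C^1(\mathbb T^d,\mathbb R^d)$ with $\alpha+\frac12|\beta|^2\le0$. The following result is from [2, Section 4]. The verification that the given pair reaches the value $J(\rho)$ is the same as there, while the upper bound and uniqueness come from completing a square.

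**Proposition 4.1.** *If $\rho$ solves* (5)*, the maximum of $G$ over this set equals $J(\rho)$. It is attained only at*

$$\alpha=-\frac12|\nabla\log\rho|^2,\qquad\beta=\nabla\log\rho. \tag{11}$$

**Proof.** Let $(\alpha,\beta)$ be a competitor and $f:=\frac12(\operatorname{div}\beta-\alpha)$. Applying (4) to the pair $(\tau f,(\tau f)^c)$, integrating by parts and using $F(\rho)=\frac14\int|\nabla\log\rho|^2\rho$, we find

$$\begin{aligned}G(\alpha,\beta)&\le\frac1{2\tau}W_2^2(\rho,\rho_0)-\int f\rho\\&=J(\rho)+\frac12\int\Big(\alpha+\frac12|\beta|^2\Big)\rho-\frac14\int|\beta-\nabla\log\rho|^2\rho.\end{aligned}$$

The last two terms are non-positive. As $\rho>0$, they both vanish exactly when (11) holds. By Theorem 3.1, the pair (11) is a competitor, and for it $\tau f=\phi$ is a Kantorovich potential. The inequality above is then an equality. □
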